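\documentclass[envcountsame]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cE}{{\cal E}}
\newcommand{\RC}{{\rm RC}}
\newcommand{\dist}{{\rm dist}}

\begin{document}

\title{A Simple Proof that Exactly Learnable Classes of Juntas are Testable with $O(1/\epsilon)$ Queries for Small $\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Bshouty and Haddad. The theorem concerns classes of $k$-juntas that are closed under variable permutations and zero-one projections. It turns an exact learning algorithm with $Q(n)$ queries into a tester with $Q(O(k^2))+O(k\log^2k/\log\log k)+O(1/\epsilon)$ queries.

Our tester hashes the variables into $O(k^2)$ blocks, learns the resulting function, and repeats a three-query check $O(1/\epsilon)$ times. It uses no literal test, no self-correction and no pairwise independent sampling, and its analysis needs only averaging and Parseval's identity. It makes $Q(O(k^2))+O(1/\epsilon)$ queries, so the middle term disappears. We also recover the bounds of Bshouty and Haddad for $k$-juntas, functions of Fourier degree at most $d$, and sparse polynomials.
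\end{abstract}

\section{Introduction}
Property testing, which goes back to Blum, Luby, and Rubinfeld~\cite{BLR} and Rubinfeld and Sudan~\cite{RS}, asks how many values of a function one has to see to tell whether it belongs to a class or is far from it. A {\it tester} for a class $C$ gets $0<\epsilon<1$ and black-box access to $f:\{0,1\}^n\to\{0,1\}$. It must accept with probability at least $2/3$ when $f\in C$. It must reject with probability at least $2/3$ when $f$ is {\it $\epsilon$-far from $C$}, that is, when $f$ disagrees with each member of $C$ on at least an $\epsilon$ fraction of the inputs.

Non-trivial classes require $\Omega(1/\epsilon)$ queries~\cite{BG}. Bshouty and Haddad~\cite{BH} showed that exactly learnable subclasses of $k$-\textsc{Junta}, the class of functions of at most $k$ relevant variables, attain this bound once $\epsilon$ is below a threshold that does not depend on $n$. We give a simpler proof of their main theorem, in the following slightly stronger form.

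\begin{theorem}\label{Th1}
Suppose that $C\subseteq k$-\textsc{Junta} is closed under variable permutations and zero-one projections, and has a proper exact learning algorithm with $Q(n)$ queries. Then $C$ has a tester with
$$Q(128k^2)+O\left(\frac1\epsilon\right)$$
queries. This is $O(1/\epsilon)$ for $\epsilon\le 1/Q(128k^2)$. For a learning algorithm that is not proper, the same bound holds with running time exponential in $k$.
\end{theorem}

Their second theorem has the same proof. Let $\RC(f)$ be the set of relevant coordinates of $f$, and let
$$\mu(C)=\min_{f\in C}\ \min_{i\in\RC(f)}\Pr_x[f_{|x_i\gets0}(x)\ne f_{|x_i\gets1}(x)].$$

\begin{theorem}\label{Th2}
Under the assumptions of Theorem~\ref{Th1}, $C$ has a tester with
$$Q(k)+O\left(\frac{k}{\mu(C)}+k\log k\right)+O\left(\frac1\epsilon\right)$$
queries. This is $O(1/\epsilon)$ for $\epsilon\le1/(Q(k)+k/\mu(C)+k\log k)$. For a learning algorithm that is not proper, the same bound holds with running time exponential in $k$.
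\end{theorem}

With a proper learning algorithm, the running time of both testers is linear in $n$ and polynomial in $k$, the number of queries, and the time of the learning algorithm on $O(k^2)$ variables. Figure~\ref{Table} compares the bounds.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
{\bf Result} & {\bf Query Complexity} & {\bf Reference}\\
\hline\hline
Theorem 1 & $Q(O(k^2))+O\big(\frac{k\log^2k}{\log\log k}+\frac1\epsilon\big)$ & \cite{BH}\\
\cline{2-3}
 & $Q(O(k^2))+O\big(\frac1\epsilon\big)$ & This Paper\\
\hline
Theorem 2 & $Q(k)+O\big(\frac{k}{\mu(C)}+\frac{k\log^2k}{\log\log k}+\frac1\epsilon\big)$ & \cite{BH}\\
\cline{2-3}
 & $Q(k)+O\big(\frac{k}{\mu(C)}+k\log k+\frac1\epsilon\big)$ & This Paper\\
\hline
\end{tabular}
\caption{Testers obtained from an exact learning algorithm with $Q(n)$ queries.}
\label{Table}
\end{figure}

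In Appendix~\ref{Results} we derive the bounds of~\cite{BH} for $k$-juntas, functions of Fourier degree at most $d$, $s$-sparse polynomials of degree $d$, and $s$-sparse polynomials. For the last class and $\epsilon=1/s^\beta$, we get $O(1/\epsilon)$ queries for every fixed $\beta\ge7.6$, where~\cite{BH} needs $\beta>8.422$.

\subsection*{Motivation}
The basic reduction from testing to proper learning~\cite{GGR} learns a hypothesis and checks it with $O(1/\epsilon)$ further queries. Its cost depends on $n$ because the cost of learning does. Theorem~\ref{Th1} shows that for classes of juntas the reduction can keep this form while the learning is done on only $O(k^2)$ variables. The cost of the check is still $O(1/\epsilon)$, with an absolute constant.

\subsection{Previous Technique}
Fischer et al.~\cite{FKRSS} tested juntas by partitioning the variables into random blocks and checking whether re-randomizing some of the blocks changes the value of $f$. Diakonikolas et al.~\cite{DLM} combined this with learning to test subclasses of juntas, and Bshouty~\cite{Bsh20} extended the method to learning with membership queries.

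The proof in~\cite{BH} follows this line. It finds the relevant blocks, with a witness for each. A literal test on each of these blocks certifies that the block behaves like a single hidden variable. A self-corrector then reads the hidden variables in $O(\log(1/\epsilon))$ random assignments. By linearity, their values are known on the whole span of these assignments. The span is a pairwise independent sample, on which $f$ is compared with a function of the hidden variables. That function is tested separately for membership in $C$. Balancing the costs of the literal test and the self-corrector gives the term $k\log^2k/\log\log k$.

Two other lines of work are close to ours. Blais~\cite{Blais} proved that a function far from every $k$-junta is, with high probability, far from depending on any $k$ blocks of a random partition. Blais, Weinstein, and Yoshida~\cite{BWY} showed that $O(k^2)$ blocks suffice, using the bounds of Dinur and Safra~\cite{DS} and Friedgut~\cite{Fri} on intersecting families. Chakraborty, Garc\'ia-Soriano, and Matsliah~\cite{CGMa,CGMb} run a junta tester and then query $f$ on assignments that are $1$ on exactly half of the blocks and $0$ on the rest. We borrow this distribution from them. We do not run a junta tester, since the one in~\cite{Blais} has a $k/\epsilon$ term in its query complexity.

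\subsection{Our Technique}
We never read the hidden variables. As in~\cite{BH}, we choose a random map $h:[n]\to[m]$ with $m=O(k^2)$ and learn the function $f_h(y)=f(y_{h(1)},\ldots,y_{h(n)})$. The hypothesis $G\in C$ depends on at most $k$ blocks. Let $X\subseteq[n]$ be their union. We make two checks:
\begin{enumerate}
\item Re-randomizing the coordinates outside $X$ does not change $f$.
\item $f_h$ agrees with $G$ on a random $y$ with exactly $m/2$ ones.
\end{enumerate}

The difficulty in the analysis is that $X$ and $G$ are chosen after $h$ is known. The main idea is to replace the random set $X$ by the {\it fixed} set $T$ of coordinates that lie in $X$ in most of the runs where both checks rarely fail. This set is small, because $k$ blocks cannot cover much of a fixed set of $4k$ coordinates that $h$ separates. Also, $f$ is close to a function of $T$, because each coordinate outside $T$ is re-randomized in at least half of these runs. These two observations take the place of the lemma of~\cite{Blais,BWY}. The second check then shows that this function of $T$ is close to $G$, up to renaming the variables.

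Section~\ref{SecV} contains this argument. Section~\ref{SecRC} is needed only for the running time, and Section~\ref{SecT} deduces the two theorems.

\section{Definitions and Preliminary Results}\label{SecD}
For $X\subseteq[n]$, the string $x_X\circ z_{\overline X}$ takes its coordinates in $X$ from $x$ and the others from $z$. The function $f_{|x_i\gets\xi}$ is $f$ with $x_i$ set to $\xi\in\{0,1\}$, and $i$ is {\it relevant} if $f_{|x_i\gets0}\ne f$. We write $\dist(f,g)=\Pr_x[f(x)\ne g(x)]$. Random strings are uniform unless stated otherwise, and logarithms are to base $2$.

A class is defined for every number of variables, and we identify functions that differ only by additional irrelevant variables. We write $C[m]$ for the members of $C$ on the first $m$ variables. The class is {\it closed under variable permutations} if permuting the variables of a member gives a member. It is {\it closed under zero-one projections} if $f\in C$ implies $f_{|x_i\gets\xi}\in C$. All our classes have both properties.

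An {\it exact learning algorithm} for $C$ runs in polynomial time and, given black-box access to $f\in C$, outputs with probability at least $3/4$ an efficiently evaluable representation of $f$. It is {\it proper} if its output is in a format that represents only members of $C$, such as a decision tree of size at most $s$. We stop the algorithm if it exceeds its query or time bound, which can happen when $f\notin C$.

A tester also has to check that its hypothesis is in $C$, and here we follow the conventions of~\cite{BH}. For a proper algorithm, the format of the output can be checked in polynomial time. Otherwise, membership of a function of $k$ variables is decided by exhaustive search in $C[k]$, and this is the step counted as exponential in $k$. These conventions play no role in the query complexity.

Throughout, $k\ge1$ and
$$m=128k^2.$$
We may assume $n\ge m$. Indeed, adding irrelevant variables to $f$ does not change its distance from $C$, since in any $g\in C$ we can fix the added variables to the values that bring it closest to $f$.

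For $h:[n]\to[m]$ and $y\in\{0,1\}^m$, let $y^h=(y_{h(1)},\ldots,y_{h(n)})$ and $f_h(y)=f(y^h)$. A query to $f_h$ costs one query to $f$. If $h$ is injective on $\RC(f)$, then it agrees there with a permutation of $[n]$, so $f_h$ is $f$ with its variables permuted. For a uniformly random $h$ and a fixed set $U\subseteq[n]$, the union bound gives
\begin{equation}\label{collision}
\Pr_h[h\mbox{ is not injective on }U]\le\frac{|U|^2}{2m}=\left(\frac{|U|}{16k}\right)^2.
\end{equation}

We measure the dependence of $f$ on the coordinates outside $X$ by
$$\Delta_f(X)=\Pr_{x,z}[f(x)\ne f(x_X\circ z_{\overline X})].$$
The following facts are standard; see~\cite{FKRSS}.

\begin{lemma}\label{Delta}
Let $f$ be a Boolean function.
\begin{enumerate}
\item For every $X$ there is a Boolean function $g$ with $\RC(g)\subseteq X$ and $\dist(f,g)\le\Delta_f(X)$.
\item There are weights $w_S\ge0$, $S\subseteq[n]$, such that $\Delta_f(X)=\sum_{S\not\subseteq X}w_S$ for every $X$.
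\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, take $g(x)=f(x_X\circ z_{\overline X})$ with the best $z$.

For item 2, write $(-1)^f=\sum_Sc_S\chi_S$, where $\chi_S(x)=\prod_{i\in S}(-1)^{x_i}$. The expectation of $\chi_S(x)\chi_{S'}(x_X\circ z_{\overline X})$ is $1$ if $S=S'\subseteq X$, and $0$ otherwise. Hence $1-2\Delta_f(X)=\sum_{S\subseteq X}c_S^2$. Since $\sum_Sc_S^2=1$, we can take $w_S=c_S^2/2$.\qed
\end{proof}

Let $\cB$ be the uniform distribution on the strings in $\{0,1\}^m$ with exactly $m/2$ ones, and let $\dist_\cB(F,G)=\Pr_{y\sim\cB}[F(y)\ne G(y)]$. We use $\cB$ for the same two reasons as~\cite{CGMa,CGMb}.

\begin{lemma}\label{Bal}
The distribution $\cB$ has the following properties.
\begin{enumerate}
\item For fixed $f,g$ and a uniformly random $h$, $\E_h[\dist_\cB(f_h,g_h)]=\dist(f,g)$.
\item If $F,G:\{0,1\}^m\to\{0,1\}$ together depend on $r\le5k$ coordinates, then
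$$\tfrac12\dist(F,G)\le\dist_\cB(F,G)\le2\,\dist(F,G).$$
\end{enumerate}
\end{lemma}
\begin{proof}
For each fixed $y$ with $m/2$ ones, the bits $y_{h(1)},\ldots,y_{h(n)}$ are independent and uniform. This gives item 1.

For item 2, reveal the $r$ coordinates of $y\sim\cB$ one at a time. At each step, each of the two values has conditional probability at least $(m/2-r)/m=\frac12(1-2r/m)$, and hence at most $\frac12(1+2r/m)$. So each pattern on these coordinates has probability between $2^{-r}(1-2r^2/m)$ and $2^{-r}e^{2r^2/m}$. Finally, $2r^2/m\le50/128<1/2$.\qed
\end{proof}

\section{Relevant Coordinates of a Hypothesis}\label{SecRC}
Finding the relevant coordinates of a known hypothesis costs no queries to $f$. Bshouty and Haddad~\cite{BH} observed that the learning algorithm itself finds them in polynomial time. We include a proof.

\begin{lemma}\label{Rel}
Let $A$ be an exact learning algorithm for $C\subseteq k$-\textsc{Junta}. Given a hypothesis $H$ on $m$ variables, one can compute in polynomial time a set $J\subseteq\RC(H)$. If $H$ computes a member of $C$, then $J=\RC(H)$ with probability at least $19/20$.
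\end{lemma}
\begin{proof}
Run $A$ on $H$ independently $\lceil\log(20k)\rceil$ times. Put $j$ in $J$ if $H$ and $H_{|y_j\gets0}$ differ on one of the queries made. Clearly $J\subseteq\RC(H)$.

If $H\in C$ and $j\in\RC(H)$, then $H$ and $H_{|y_j\gets0}$ are distinct members of $C$. With probability at least $1/2$, the random bits of a run make $A$ succeed on both. Its two outputs are then different, so the two functions differ on some query of this run. Thus each of the at most $k$ relevant coordinates is missed with probability at most $1/(20k)$.\qed
\end{proof}

\section{Hypothesis Verifier}\label{SecV}
In this section, we show how to check a hypothesis for $f_h$ with $O(1/\epsilon)$ queries. A {\it proposal} is a pair $(J,G)$ with
$$J\subseteq[m],\qquad|J|\le k,\qquad G\in C[m],\qquad\RC(G)\subseteq J.$$
In Algorithm~\ref{Alg}, {\bf Propose} is an arbitrary randomized procedure that either rejects or returns a proposal.

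\begin{algorithm}
\caption{Testing Algorithm for $C$.}\label{Alg}
\begin{algorithmic}[1]
\STATE Choose $h:[n]\to[m]$ uniformly at random.
\STATE Run {\bf Propose} on $f_h$. {\bf if} it rejects {\bf then} Reject.
\STATE Let $(J,G)$ be the proposal, and let $X=h^{-1}(J)$.
\FOR{$t=\lceil81/\epsilon\rceil$ times}
\STATE Draw uniform $x,z\in\{0,1\}^n$ and $y\sim\cB$.
\STATE {\bf if} $f(x)\ne f(x_X\circ z_{\overline X})$ {\bf or} $f(y^h)\ne G(y)$ {\bf then} Reject.
\ENDFOR
\STATE Accept.
\end{algorithmic}
\end{algorithm}

The following is our main lemma. It does not assume that $C\subseteq k$-\textsc{Junta}.

\begin{lemma}\label{Main}
If $f$ is $\epsilon$-far from $C$, then for every procedure {\bf Propose}, Algorithm~\ref{Alg} accepts with probability less than $3/10$.
\end{lemma}
\begin{proof}
Let $\delta=\epsilon/27$. Let $\cE$ be the event, over $h$ and the random bits of {\bf Propose}, that a proposal is returned and satisfies
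$$\Delta_f(X)\le\delta\qquad\mbox{and}\qquad\dist_\cB(f_h,G)\le\delta.$$
Given any outcome outside $\cE$, the algorithm accepts with probability at most $(1-\delta)^t\le e^{-3}<1/20$. So it suffices to show that $\Pr[\cE]<1/4$. Assume for contradiction that $\Pr[\cE]\ge1/4$, and define
$$T=\{i\in[n]\ :\ \Pr[i\in X\mid\cE]>1/2\}.$$
This set is not random.

\medskip\noindent{\bf $T$ is small.}
Suppose that $T$ contains a set $U$ of size $4k$. When $h$ is injective on $U$, we have $|U\cap X|\le|J|\le k$. By~(\ref{collision}), $h$ fails to be injective on $U$ with probability at most $1/16$, and hence with probability at most $1/4$ given $\cE$. Therefore
$$2k<\E\big[\,|U\cap X|\ \big|\ \cE\,\big]\le k+\tfrac14\cdot4k=2k,$$
which is impossible. Thus $|T|<4k$.

\medskip\noindent{\bf $f$ is close to a function of $T$.}
A set $S\not\subseteq T$ contains some $i\notin T$, so $\Pr[S\not\subseteq X\mid\cE]\ge\Pr[i\notin X\mid\cE]\ge1/2$. By item 2 of Lemma~\ref{Delta},
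$$\delta\ge\E[\Delta_f(X)\mid\cE]=\sum_Sw_S\,\Pr[S\not\subseteq X\mid\cE]\ge\frac12\sum_{S\not\subseteq T}w_S=\frac12\Delta_f(T).$$
By item 1 of Lemma~\ref{Delta}, there is a fixed function $g$ with $\RC(g)\subseteq T$ and $\dist(f,g)\le2\delta$.

\medskip\noindent{\bf $g$ is close to $C$.}
By item 1 of Lemma~\ref{Bal}, $\E_h[\dist_\cB(f_h,g_h)]\le2\delta$. By~(\ref{collision}), the event that $\cE$ occurs and $h$ is injective on $T$ has probability at least $1/4-1/16=3/16$. Hence some outcome in this event satisfies
$$\dist_\cB(f_h,g_h)\le\tfrac{16}{3}\cdot2\delta\le11\delta.$$
Fix this outcome. Then $\dist_\cB(g_h,G)\le12\delta$. The functions $g_h$ and $G$ together depend on at most $|T|+|J|<5k$ coordinates, so item 2 of Lemma~\ref{Bal} gives $\dist(g_h,G)\le24\delta$. Since $h$ is injective on $T$, some permutation of the variables turns $g_h$ into $g$. The same permutation turns $G$ into a function $G'\in C$, and
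$$\dist(f,G')\le\dist(f,g)+\dist(g,G')\le26\delta<\epsilon.$$
This contradicts the assumption that $f$ is $\epsilon$-far from $C$.\qed
\end{proof}

\section{Testing Algorithm via Hypothesis Verifier}\label{SecT}
It remains to specify {\bf Propose}. Let $A$ be the exact learning algorithm for $C$.

\medskip\noindent{\it Proof of Theorem~\ref{Th1}.}
{\bf Propose} runs $A$ on $f_h$ and gets a hypothesis $H$; it rejects if $A$ has to be stopped. It computes $J\subseteq\RC(H)$ by Lemma~\ref{Rel}, rejects if $|J|>k$, and lets $G$ be $H$ with the variables outside $J$ set to $0$. If $A$ is proper, it rejects unless $H$ is in the format of $C$, which implies $G\in C$. If $A$ is not proper, it rejects unless exhaustive search shows that $G\in C$. Otherwise it returns $(J,G)$, which is a proposal.

\smallskip\noindent{\bf Completeness}:
Let $f\in C$. By~(\ref{collision}), except with probability $1/256$, $h$ is injective on $\RC(f)$. Then $f_h\in C$ and $\RC(f_h)=h(\RC(f))$. Except with a further probability $1/4+1/20$, we have $H=f_h$ and $J=\RC(f_h)$. In this case $G=f_h$ and $\RC(f)\subseteq X$, so no check fails. The algorithm therefore rejects with probability at most $1/256+1/4+1/20<1/3$.

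\smallskip\noindent{\bf Soundness}:
This is Lemma~\ref{Main}.

\smallskip\noindent{\bf Query Complexity}:
The algorithm makes at most $Q(m)+3t=Q(128k^2)+O(1/\epsilon)$ queries. Choosing $h$ and forming a query take time linear in $n$. All other work is on functions of $m$ variables and takes polynomial time, except for the exhaustive search when $A$ is not proper.\qed

\medskip\noindent{\it Proof of Theorem~\ref{Th2}.}
Now {\bf Propose} finds $J$ first, by the usual binary search~\cite{BHL,Blais,BH}. It starts with $J=\emptyset$ and repeats the following $\lceil40k/\mu(C)\rceil$ times. Draw $a,b\in\{0,1\}^m$. If $f_h(a)\ne f_h(a_J\circ b_{\overline J})$, then a binary search on a shortest path between these two points finds a relevant coordinate $j\notin J$ with at most $\lceil\log m\rceil$ queries. Add $j$ to $J$, and reject if $|J|>k$.

Next, it sets the variables of $f_h$ outside $J$ to $0$ and runs $A$ on the result, viewed as a function of $k$ variables (with $k-|J|$ irrelevant ones added). It lets $G$ be the hypothesis with the added variables set to $0$, checks membership in $C$ as before, and returns $(J,G)$.

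\smallskip\noindent{\bf Completeness}:
Suppose $f_h\in C$. As long as $J$ misses some $j\in\RC(f_h)$, item 2 of Lemma~\ref{Delta} shows that an iteration enlarges $J$ with probability
$$\Delta_{f_h}(J)\ge\Delta_{f_h}([m]\setminus\{j\})\ge\mu(C)/2.$$
The expected number of iterations needed to reach $J=\RC(f_h)$ is thus at most $2k/\mu(C)$. By Markov's inequality, the search fails to reach it with probability at most $1/20$. When it succeeds, $G=f_h$ with probability at least $3/4$. As before, the algorithm rejects $f\in C$ with probability at most $1/256+1/20+1/4<1/3$.

\smallskip\noindent{\bf Soundness}:
This is again Lemma~\ref{Main}.

\smallskip\noindent{\bf Query Complexity}:
The search makes $O(k/\mu(C)+k\log k)$ queries, $A$ makes $Q(k)$, and the checks make $3t=O(1/\epsilon)$. The running time is bounded as in Theorem~\ref{Th1}.\qed

\appendix
\section{Results}\label{Results}
We now apply the tester to specific classes. The learning algorithms cited here are not used in the proofs of Theorems~\ref{Th1} and~\ref{Th2}.

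\subsection{Testing $k$-\textsc{Junta}}
\begin{corollary}
$k$-\textsc{Junta} has a tester with $O(k2^k+1/\epsilon)$ queries.
\end{corollary}
\begin{proof}
Here $\mu(C)\ge2^{-k}$. Theorem~\ref{Th2} runs the learning algorithm only on $k$ variables, where it can read the truth table with $Q(k)=2^k$ queries.\qed
\end{proof}

\subsection{Functions with Fourier Degree at most $d$}
\begin{corollary}
The Boolean functions of Fourier degree at most $d$ have a tester with $\tilde O(2^{2d})+O(1/\epsilon)$ queries.
\end{corollary}
\begin{proof}
These functions have at most $k=d2^d$ relevant variables~\cite{NS}. The algorithm of~\cite{Bsh18} learns their Fourier expansion exactly with $\tilde O(2^{2d}\log n)$ queries. It is stated there for decision trees of depth $d$ and, as pointed out in~\cite{BH}, applies to Fourier degree $d$. An expansion of degree at most $d$ is $\pm1$-valued if and only if its square is $1$, which can be checked by multiplying out. Now apply Theorem~\ref{Th1}.\qed
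\end{proof}

\subsection{Testing $s$-Sparse Polynomial of Degree $d$}
An {\it $s$-sparse polynomial} is a sum over $F_2$ of at most $s$ monomials.
\begin{corollary}
The $s$-sparse polynomials of degree at most $d$ have a tester with $\tilde O(2^ds)+O(1/\epsilon)$ queries.
\end{corollary}
\begin{proof}
These polynomials are $ds$-juntas, and they have a proper exact learning algorithm with $O(sd2^d\log(ns))$ queries~\cite{Bsh22}. Apply Theorem~\ref{Th1}.\qed
\end{proof}

\subsection{$s$-Sparse Polynomial}
This class is not contained in $k$-\textsc{Junta}, so we apply Lemma~\ref{Main} directly. Let $H_2$ be the binary entropy function, and let
$$\gamma(\beta)=\min_{0<\eta\le1}\left(\frac{\eta+1}{\beta+1}+\Big(1+\frac1\eta\Big)H_2\Big(\frac{1}{(1+1/\eta)(\beta+1)}\Big)\right),$$
a decreasing function of $\beta\ge1$. We use the following theorem of Bshouty~\cite{Bsh22}. For $\rho=1/s^\beta$ with $\beta\ge1$, there is a polynomial-time algorithm that, given black-box access to an $s$-sparse polynomial on $n$ variables, makes
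\begin{equation}\label{learner}
(s/\rho)^{\gamma(\beta)+o_s(1)}+O(s\log(1/\rho)\log n)
\end{equation}
queries and, with probability at least $2/3$, outputs an $s$-sparse polynomial at distance at most $\rho$ from it.

\begin{corollary}
Fix $\beta>1$ and let $\epsilon=1/s^\beta$. The $s$-sparse polynomials have a tester with
$$(s/\epsilon)^{\gamma(\beta)+o_s(1)}+\tilde O(s)+O(1/\epsilon)$$
queries. For $\beta\ge7.6$ this is $O(1/\epsilon)$.
\end{corollary}
\begin{proof}
Let $t$ be as in Algorithm~\ref{Alg}, and put $\rho=1/(300t)$, $\ell=\lceil\log(s/\rho)\rceil$ and $k=s\ell$. Call a monomial {\it short} if it has fewer than $\ell$ variables, and {\it long} otherwise. For an $s$-sparse polynomial $p$, let $p^-$ be the sum of its short monomials, which is a $k$-junta. A long monomial equals $1$ with probability at most $2^{-\ell}$, both under the uniform distribution and under $\cB$. So $p$ and $p^-$ are at distance at most $\rho$ under either distribution.

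{\bf Propose} runs the above learning algorithm on $f_h$ with accuracy $\rho$, and rejects unless the output $H$ is an $s$-sparse polynomial. It returns $G=H^-$ and the set $J$ of coordinates that occur in $G$.

\smallskip\noindent{\bf Completeness}:
Let $f$ be $s$-sparse; then so is $f_h$. Let $U$ consist of all the coordinates of the short monomials of $f$ and $\ell$ coordinates of each long one, so $|U|\le k$. With probability at least $2/3-1/256$, $h$ is injective on $U$ and $\dist(f_h,H)\le\rho$. Assume both.

Long monomials stay long under $h$, so $g:=(f_h)^-$ equals $(f^-)_h$, which is $f^-$ with its variables renamed by $h$. We have
$$\dist(g,G)\le\dist(g,f_h)+\dist(f_h,H)+\dist(H,G)\le3\rho.$$
By item 2 of Lemma~\ref{Bal}, $\dist_\cB(f_h,G)\le\rho+\dist_\cB(g,G)\le7\rho$. Changing a function on an $\alpha$ fraction of its inputs changes $\Delta$ by at most $2\alpha$. Hence
$$\Delta_f(X)\le2\rho+\Delta_{f^-}(X)=2\rho+\Delta_g(J)\le8\rho+\Delta_G(J)=8\rho.$$
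So some check fails with probability at most $15\rho t=1/20$. Altogether, Algorithm~\ref{Alg} accepts with probability at least $2/3-1/256-1/20>3/5$.

\smallskip\noindent{\bf Soundness}:
By Lemma~\ref{Main}, an $\epsilon$-far function is rejected with probability more than $7/10$. In both cases, the majority of five independent runs is correct with probability more than $2/3$.

\smallskip\noindent{\bf Query Complexity}:
We have $\rho=\Theta(\epsilon)$, $\rho<\epsilon$ and $m=O(s^2\log^2(s/\epsilon))$. Since $\gamma$ is decreasing, the stated bound follows from~(\ref{learner}) with $n=m$. Taking $\eta=1$ and using $H_2(p)\le p\log(e/p)$ gives
$$(\beta+1)\gamma(\beta)\le2+\log(2e(\beta+1)).$$
The right side is less than $\beta$ for $\beta\ge7.6$. In that range the first two terms of the bound are $O(s^\beta)=O(1/\epsilon)$.\qed
\end{proof}

\end{document}
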